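# Discount Levels and Batch Complexity in Contextual Combinatorial Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a contextual combinatorial cascading bandit must be retrained. Contexts are i.i.d., click probabilities are linear in $d$ features and at most $1/2$, and the feasible lists, of length at most $K$, are arbitrary. The deciding parameter is the number $J$ of distinct position discounts. For fixed $J$ and a fixed number $M$ of batches, the worst-case regret over $T$ rounds is $T^{1/(2-2^{1-\lceil M/J\rceil})}$, up to factors polynomial in $d$, $K$ and $\log T$. For every $J$, regret $\sqrt T$ up to such factors takes

$$\Theta\Big(\sum_{i\le \log\log T}\min\{J,\ (\log T)/i\}\Big)$$

batches in the worst case. This is $\Theta(\log\log T)$ without discounts and $\Theta(\log T\cdot\log\log\log T)$ when discounts are unrestricted. The number of batches used does not depend on the dimension, the list length, the number of items, or the probability that a list is read to its end.

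## 1. Introduction

In a cascading bandit, a user reads a list until she clicks, and the learner sees nothing beyond the click. Li et al. (2016) combined this feedback with linear contexts, an arbitrary family of feasible lists, and position discounts. Their algorithm refits its model after every user. A deployed recommender usually serves many users between updates, so it is natural to ask how many updates learning needs.

For lists of length one, the answer is known. With $M$ batches, the optimal exponent of $T$ is

$$\alpha_M=\frac1{2-2^{1-M}},$$

and about $\log\log T$ batches give regret of order $\sqrt T$. Cascades add a difficulty. An item is observed only if the items above it are skipped, so the learner may have to learn one part of a list before it can collect data on the next. This suggests that the number of batches should grow with $K$ or $d$.

We show that it need not. Assume that contexts are i.i.d. and that no item has click probability above $1/2$. Let $J$ bound the number of distinct discounts. For example, $J$ is the number of result pages if the discount is constant on each page. Theorems 3.3 and 3.9 give two matching pairs of bounds.

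**The exponent.** For fixed $M$ and $J$, the optimal worst-case exponent is $\alpha_{\lceil M/J\rceil}$. Thus $J$ batches do the work that one batch does without discounts.

| | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M=5$ |
|---|---|---|---|---|---|
| $J=1$ | 1 | 2/3 | 4/7 | 8/15 | 16/31 |
| $J=2$ | 1 | 1 | 2/3 | 2/3 | 4/7 |
| $J=3$ | 1 | 1 | 1 | 2/3 | 2/3 |

**The number of batches.** Put $\ell=\log_2T$ and

$$\Psi(J,T)=\sum_{i=1}^{\lceil\log_2\ell\rceil}\min\{J,\ \ell/i\}.$$

Then $\Theta(\Psi(J,T))$ batches are sufficient, and in the worst case necessary, for regret $\mathrm{poly}(d,K,\log T)\sqrt T$. This number is $\Theta(J\log\log T)$ up to $J\approx\log T/\log\log T$. It saturates at $\Theta(\log T\cdot\log\log\log T)$ once $J\ge\log T$.

The upper bound uses the fact that a click both hides information and earns reward. Suppose a list does as well as the optimal list on the pages already understood. Users cannot stop too often on its next page, or it would beat the optimal list. Such lists therefore supply data on the next page, unless they are already nearly optimal. The lower bound shows that this page-by-page search may have to be repeated at each new accuracy.

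These results concern the dependence on $T$, $M$ and $J$. The polynomial factor in our upper bound is large, and we do not improve the best fully sequential regret. Our algorithm enumerates the feasible lists. The lower bounds use particular feasible sets and discounts, and are not claimed for every choice of them.

## 2. Related Works

Kveton et al. (2015a) introduced cascading bandits, and Kveton et al. (2015b) added combinatorial constraints. Li et al. (2016) obtained regret $\tilde O(d\sqrt{KT})$ in the contextual, discounted model, times the inverse of an instance-dependent probability. Vial et al. (2022) and Liu et al. (2023) developed variance-aware methods, and the latter give bounds of order $\tilde O(d\sqrt T)$ without that factor. All these algorithms update after every round. We know of no earlier trade-off between regret and batches for the model of Li et al.

The exponent $\alpha_M$, and the batch lengths we use, come from multi-armed bandits (Perchet et al., 2016; Gao et al., 2019). Ruan et al. (2021) and Zhang et al. (2021) treat linear bandits with i.i.d. contexts, and Yu and Oh (2026) study rare parameter updates. Some restriction on contexts is needed: with adversarial contexts, even $K=1$ requires polynomially many batches of prescribed lengths (Han et al., 2020).

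A cascade can be viewed as a Markov decision process with horizon $H=K$. For tabular processes, Zhang et al. (2022) obtain $\sqrt T$ regret with $O(H+\log\log T)$ batches. They show that $\Omega(H/\log_AT+\log\log T)$ batches are necessary with $A$ actions. Their regret is polynomial in the number of states, which here would count pairs of contexts and prefixes. Huang et al. (2022) also find nearly linear dependence on $H$ for linear processes. Our batch count has no dependence on the horizon.

Several of our tools have precedents. Layer-by-layer exploration and combination locks appear in the last two papers. Comparing a prefix with the optimal list is in the spirit of Kveton et al. (2015b). Sampling inversely to an estimated gap goes back to Abe and Long (1999). Our scan is a determinant-doubling construction related to barycentric spanners (Awerbuch and Kleinberg, 2004) and online row sampling (Cohen et al., 2016). Lemma 3.4 is a standard leave-one-out argument.

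## 3. Batched Contextual Combinatorial Cascading Bandits

### 3.1. Setting

There are $L$ items and a known nonempty family $\mathcal S$ of lists, each consisting of at most $K$ distinct items. The known discounts $1\ge\gamma_1\ge\dots\ge\gamma_K>0$ take at most $J$ distinct values.

A context $x=(x_a)_a$ assigns to each item a vector $x_a\in\mathbb R^d$ with $\|x_a\|_2\le1$. Contexts are drawn i.i.d. from an unknown distribution. There is an unknown $\theta_*$ with $\|\theta_*\|_2\le1$ such that

$$w(a):=\theta_*^\top x_a\in[0,1/2].$$

In each round, the learner sees the context and chooses $A=(a_1,a_2,\dots)\in\mathcal S$. Given the past and the context, items receive independent Bernoulli weights with means $w(a)$. The learner observes the weights along $A$ up to and including the first 1. It earns $\gamma_k$ if that click is at position $k$, and nothing if there is no click. We pad short lists to length $K$ with dummy items whose features are zero.

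Put $\gamma_{K+1}=0$ and $\lambda_k=\gamma_k-\gamma_{k+1}\ge0$. Suppressing the context, define for $0\le k\le K$

$$\rho_k(A)=\prod_{j\le k}(1-w(a_j)),\qquad H_k(A)=\sum_{j\le k}\lambda_j\rho_j(A),\qquad B_k(A)=\sum_{j>k}\lambda_j\rho_j(A).$$

Position $k$ is observed with probability $\rho_{k-1}(A)$. The expected reward is

$$\sum_k\gamma_k(\rho_{k-1}(A)-\rho_k(A))=\gamma_1-\Lambda(A),\qquad\text{where }\Lambda(A)=H_k(A)+B_k(A).$$

We call $\Lambda$ the *loss*. Its tail $B_k$ is nonincreasing in $k$ and satisfies $B_k\le\rho_k\le1$. Let $A^*=(a_1^*,\dots,a_K^*)$ minimize the loss in the given context. A star marks quantities evaluated at $A^*$. The regret $\mathrm{Reg}(T)$ is the expected sum of $\Lambda(A)-\Lambda^*$ over $T$ rounds.

An *$M$-batch algorithm* divides the rounds into at most $M$ consecutive batches and receives the clicks of a batch only when that batch ends. It may choose each batch length from earlier observations, and it may use all contexts seen so far. Our lower bounds allow this freedom. Our algorithm fixes the lengths in advance and uses one randomized policy per batch.

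### 3.2. Algorithm

The algorithm has $I$ phases. Let $R=T^{\alpha_I}$. Phase $i$ consists of $D_i$ batches of $\lceil R^{2-2^{1-i}}\rceil$ rounds each, and $D_I=1$. Write $M=\sum_iD_i$, and let $n_m\in[R,T]$ be the length of batch $m$. The last batch has length $T$, so the schedule covers the horizon. We bound the regret of the whole schedule, since stopping at round $T$ can only reduce it.

Estimation relies on the following result.

**Theorem 3.1** (Abbasi-Yadkori et al., 2011, Theorem 2). *Suppose responses equal $\theta_*^\top v_n$ plus conditionally 1-sub-Gaussian noise, where the $v_n$ are predictable and $\|\theta_*\|_2\le1$. Let $\hat\theta$ be the ridge estimate with parameter $\lambda_0$, and let $V=\lambda_0\mathrm{Id}+\sum_nv_nv_n^\top$. With probability at least $1-\delta$, for all sample sizes,*

$$\|\hat\theta-\theta_*\|_V\le\sqrt{\lambda_0}+\sqrt{\ln(\det V/\lambda_0^d)+2\ln(1/\delta)}.$$

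Apply this with $\lambda_0=K$ to the observed items, in the order in which they are observed. Let $\hat\theta_m,V_m$ be the values after batch $m\ge0$, and put

$$\beta=\sqrt K+\sqrt{(d+2)\ln(1+MT)},\qquad s_m(v)=2\beta\|v\|_{V_m^{-1}}.$$

The event $\mathcal G$ that $\|\hat\theta_m-\theta_*\|_{V_m}\le\beta$ for all $m$ has probability at least $1-1/(MT)$. The norms $s_m$ are nonincreasing in $m$, and $s_m(v)\le2\beta\|v\|_2$. We abbreviate $s_m(x_a)$ to $s_m(a)$.

Define the confidence bounds

$$\underline w_m(a)=\max_{m'\le m}\{\hat\theta_{m'}^\top x_a-s_{m'}(a)/2\},\qquad \overline w_m(a)=\hat\theta_m^\top x_a+s_m(a)/2,$$

both clipped to $[0,1/2]$. Replacing $w$ by $\underline w_m$ defines $\rho^+_{k,m}$, $H^+_{k,m}$, $B^+_{k,m}$ and $\Lambda_m^+$. Replacing $w$ by $\overline w_m$ defines $\rho^-_{k,m}$.

**Lemma 3.2.** *On $\mathcal G$, the quantities marked $+$ are upper bounds on the true ones and are nonincreasing in $m$. Also $\rho^-_{k,m}\le\rho_k$. If a list satisfies $s_m(a_j)\le1/(4K)$ for all $j\le k$, then*

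$$\rho^-_{k,m}\ge\rho_k/2,\qquad\rho^+_{k,m}\le2\rho_k,\qquad H^+_{k,m}-H_k\le4\sum_{j\le k}s_m(a_j)B_{j-1}.$$

*Proof.* On $\mathcal G$ we have $w-s_m\le\underline w_m\le w\le\overline w_m\le w+s_m$, and $\underline w_m$ is nondecreasing in $m$. This gives the first claims.

Let $u_k=\sum_{j\le k}s_m(a_j)\le1/4$. Since $1-w\ge1/2$,

$$\rho^-_{k,m}/\rho_k\ge1-2u_k,\qquad\rho^+_{k,m}/\rho_k\le e^{2u_k}\le1+4u_k.$$

The second inequality also holds at each index $j\le k$. Multiplying it by $\lambda_j\rho_j$ and summing gives the bound on $H^+_{k,m}$. □

The algorithm selects lists to explore by *scanning* a sequence of vectors. Put $\tau=1/(4\beta^2T)$ and start with $W=\tau^2\mathrm{Id}$. Take the vectors $v$ in order. If $v^\top W^{-1}v>1$, keep $v$ and add $vv^\top$ to $W$. Lemma 3.5 shows that each of our scans keeps at most

$$\kappa=d^2\big(2+4\log_2(1/\tau)\big)$$

vectors.

For batch $m$ and $1\le j,p\le K$, define

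$$z_j(A)=\sqrt{\rho^-_{j-1,m-1}(A)}\;x_{a_j},\qquad y_p(A)=x_{a_p}.$$

Also let $z_0=y_0=1\in\mathbb R$, and let $s_m$ denote the absolute value on $\mathbb R$.

Batch $m$ has one scan $(k,r,j,p)$ for each $k,j,p\in\{0,\dots,K\}$ and each $r\in\{1,\frac12,\dots,2^{-K}\}$. This scan takes the lists with $\rho^+_{k,m-1}(A)\le r$, sorts them by increasing $H^+_{k,m-1}(A)$, and processes their vectors $z_j(A)\otimes y_p(A)$. Ties are broken by a fixed rule.

The *pool* $\mathcal P_m(x)$ consists of the lists kept when the scans of batches $1,\dots,m$ are applied to context $x$. It can be computed for any new context from the stored estimates. Its size is at most $N=M(K+1)^4\kappa$. Finally, let

$$G_m(A)=\Lambda_m^+(A)-\min_{A'\in\mathcal S}\Lambda^+_m(A')\in[0,1].$$

**Algorithm 1: BatchCascade**

For $m=1,\dots,M$:

1. In each of the $n_m$ rounds, observe $x$ and compute $\mathcal P_m(x)$.
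2. Give each $A\in\mathcal P_m(x)$ probability $\frac1N\min\{1,\ R/(n_mG_{m-1}(A))\}$, where $R/0=\infty$. Give the remaining probability to a minimizer of $\Lambda^+_{m-1}$. Draw the list from this distribution $\pi_m(\cdot\mid x)$.
3. When the batch ends, receive its clicks and compute $\hat\theta_m$ and $V_m$.

**Theorem 3.3.** *In the setting of Section 3.1, let $T\ge16$. Let $P=\tilde O(M^3K^8d^5(d+K)^2)$, where $\tilde O$ hides powers of $\log(dKMT)$.*

*(i) For any $I\ge1$, take $D_i=J$ for $i<I$. Then Algorithm 1 uses $(I-1)J+1$ batches and has $\mathrm{Reg}(T)\le PT^{\alpha_I}$. In particular, a budget of $M$ batches suffices for the exponent $\alpha_{\lceil M/J\rceil}$.*

*(ii) Take $I=\lceil\log_2\ell\rceil$ and $D_i=\min\{J,\lceil64\ell/i\rceil+2\}$ for $i<I$. Then Algorithm 1 uses at most $67\Psi(J,T)$ batches and has $\mathrm{Reg}(T)\le2P\sqrt T$.*

*Proof.* Let $x$ be a fresh context, independent of the entire run. Define

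$$Q=1+N\sum_{m=1}^Mn_m\sum_A\pi_m(A\mid x)\sum_{k=1}^K\rho_{k-1}(A)s_m(a_k)^2.$$

By the sampling rule, every $A\in\mathcal P_m(x)$ and every position $k$ satisfy

$$\rho_{k-1}(A)s_m(a_k)^2\le Q\max\Big\{\frac1{n_m},\frac{G_{m-1}(A)}R\Big\}\le\frac QR.\tag{1}$$

Set

$$\Gamma=2^{17}K^4\beta^2\kappa Q,\qquad\epsilon_i=\Gamma R^{-(1-2^{-i})}.$$

These random quantities occur only in the analysis. The $\epsilon_i$ decrease, and

$$\epsilon_i\ge\Gamma/R,\qquad\epsilon_{i+1}^2=\Gamma\epsilon_i/R,\qquad1/n_m\le\epsilon_i/R\ \text{ for $m$ in phase }i+1.\tag{2}$$

Call position $j$ *$\epsilon$-known* after batch $m$ if

$$s_m(a_j^*)\le\frac1{4K}\quad\text{and}\quad B^*_{j-1}s_m(a_j^*)\le\frac\epsilon{4K}.$$

A known position remains known. Let $e_m=\min_A\Lambda_m^+(A)-\Lambda^*$, which is nonincreasing in $m$. Say that phase $i<I$ *succeeds* if both of the following hold.

- **(S1)** At the end of the phase, $e_m\le4\epsilon_i$.
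- **(S2)** Every position $j$ with $B^*_{j-1}>2\epsilon_i$ is $\epsilon_{i+1}$-known after the first batch of phase $i+1$.

Both conditions are trivial when $2\epsilon_i\ge1$. In particular, the empty phase 0 succeeds. By Lemma 3.8 and induction, all phases $i<I$ succeed on $\mathcal G$.

On $\mathcal G$ we have $\Lambda(A)-\Lambda^*\le G_{m-1}(A)+e_{m-1}$. Hence, for a batch $m$ in phase $i$,

$$n_m\sum_A\pi_m(A\mid x)(\Lambda(A)-\Lambda^*)\le R+4n_m\epsilon_{i-1}\le R(1+8\Gamma).$$

The expectation of the left side is the regret of that batch. The complement of $\mathcal G$ contributes at most 1 in total. Therefore

$$\mathrm{Reg}(T)\le1+MR(1+8\,\mathbb E\Gamma)\le PR,$$

where the last step uses Lemma 3.4. This proves (i).

In (ii), $\alpha_I\le\frac12+2^{-I}$ gives $R\le2\sqrt T$. Also $D_i\le67\min\{J,\ell/i\}$ for every $i\le I$. □

It remains to prove the lemmas.

**Lemma 3.4.** $\mathbb EQ\le1+8NM\beta^2d$.

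*Proof.* Condition on the data before batch $m$. For each round $t$ of the batch, let $Z_t$ be the sum of $x_ax_a^\top$ over its observed items. These matrices are i.i.d. Let $Z_0$ be an independent copy generated from the fresh context.

Since $Z_0\preceq K\,\mathrm{Id}\preceq V_m$, exchangeability gives

$$\mathbb E\operatorname{tr}(Z_0V_m^{-1})\le2\,\mathbb E\operatorname{tr}\big(Z_0(V_m+Z_0)^{-1}\big)\le\frac{2d}{n_m+1}.$$

The expectation of $\sum_A\pi_m(A\mid x)\sum_k\rho_{k-1}(A)s_m(a_k)^2$ is $4\beta^2$ times the left side. Sum over $m$. □

**Lemma 3.5.** *Each scan keeps at most $\kappa$ lists. For any list $A$ processed by scan $(k,r,j,p)$, and any $m,m'$,*

$$s_{m'}(z_j(A))\,s_m(y_p(A))\le\sqrt\kappa\,\max_{A'}s_{m'}(z_j(A'))\,s_m(y_p(A'))+\frac1T.$$

*The maximum is over kept lists that come no later than $A$, and an empty maximum is zero.*

*Proof.* The vectors have Euclidean norm at most 1 and lie in a space of dimension $d'\le d^2$. Suppose $d'u$ of them are kept. Each at least doubles $\det W$. Bounding the determinant by the trace gives

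$$2^u\le1+u/\tau^2\le2\cdot2^{u/2}/\tau^2.$$

Thus $u\le2+4\log_2(1/\tau)$.

The inequality is immediate if $A$ is kept. Otherwise, let $v$ be its vector. At the moment $v$ is processed, write $W=UU^\top$, where the columns of $U$ are those of $\tau\mathrm{Id}$ together with the kept vectors. Then $v=U\xi$ for $\xi=U^\top W^{-1}v$, and $\|\xi\|_2^2=v^\top W^{-1}v\le1$.

So $v$ is a combination of kept vectors with coefficients of total absolute value at most $\sqrt\kappa$, plus a vector of length at most $\tau$. Apply the triangle inequality in the tensor product of the inner-product norms $s_{m'}$ and $s_m$. This norm equals $s_{m'}(z)s_m(y)$ on $z\otimes y$, and it is at most $4\beta^2\|\cdot\|_2$. □

For the rest of this subsection, fix $x$ and a run in $\mathcal G$.

**Lemma 3.6.** *If $A\in\mathcal P_m(x)$, then $B^+_{k,m}(A)\le2B_k(A)+\Gamma/R$ for every $k$.*

*Proof.* Let $\zeta=16K^2Q/R$. The positions $j$ with $\rho_{j-1}(A)\ge\zeta$ form a possibly empty prefix $1,\dots,j_0$. By (1), they have $s_m(a_j)\le1/(4K)$. Lemma 3.2 gives $\rho^+_{j,m}\le2\rho_j$ for $j\le j_0$. For $j>j_0$, we have $\rho^+_{j,m}\le\rho^+_{j_0,m}\le2\rho_{j_0}<2\zeta$. Sum with weights $\lambda_j$ and use $2\zeta\le\Gamma/R$. □

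Fix a phase $i$ with $1\le i<I$, and write $\epsilon=\epsilon_i$. The *frontier* is the largest $k\ge0$ such that positions $1,\dots,k$ are $\epsilon$-known. For $k<K$, put $b_k=\max\{B_k^*,2\epsilon\}$. The *window* of $k$ is

$$\{p:\ k<p\le K,\ \ (\gamma_{k+1}-\gamma_p)\rho_k^*\le b_k/16\}.$$

It is an interval starting at $k+1$. The next lemma is the main step.

**Lemma 3.7.** *Suppose phase $i-1$ succeeds and phase $i$ does not. Then the frontier stays below $K$ through the end of phase $i$. Moreover, if the frontier is $k$ before a batch of phase $i$, every position in the window of $k$ is $\epsilon$-known after that batch.*

*Proof.* Since phase $i$ fails, $2\epsilon<1$. Let $m'$ be the first batch of phase $i+1$.

*Step 1: a sufficient condition for (S2).* Let $B^*_{j-1}>2\epsilon$, and suppose $z_j$ was formed at a time when positions $1,\dots,j$ were $\epsilon$-known. We claim that (S2) holds for $j$ if

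$$s_{m'}(z_j(A^*))\le40K\beta\sqrt{\kappa Q\epsilon/R}.\tag{3}$$

By Lemma 3.2, the scalar factor in $z_j(A^*)$ is at least $\sqrt{\rho^*_{j-1}/2}\ge B^*_{j-1}/2$. Therefore (2) and (3) give

$$B^*_{j-1}s_{m'}(a_j^*)\le80K\beta\sqrt{\kappa Q/\Gamma}\;\epsilon_{i+1}\le\frac{\epsilon_{i+1}}{4K}.$$

Since $B^*_{j-1}\ge\epsilon_{i+1}$, we also get $s_{m'}(a_j^*)\le1/(4K)$. This proves the claim.

*Step 2: the frontier stays below $K$.* Suppose it reaches $K$. Lemma 3.2 gives $\Lambda^+_{m'-1}(A^*)\le\Lambda^*+\epsilon$, so (S1) holds.

Consider scan $(K,1,j,0)$ of batch $m'$. Every kept list $A$ that comes no later than $A^*$ has $\Lambda^+_{m'-1}(A)\le\Lambda^*+\epsilon$, and hence $G_{m'-1}(A)\le\epsilon$. By (1) and (2), $s_{m'}(z_j(A))^2\le Q\epsilon/R$. Since $1/T\le\sqrt{\epsilon/R}$, Lemma 3.5 gives (3). Thus the phase succeeds, a contradiction.

*Step 3: rivals.* Let the frontier be $k<K$ before batch $m$, and write $b=b_k\le1$. Choose a threshold $r$ with

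$$\rho^+_{k,m-1}(A^*)\le r\le2\rho^+_{k,m-1}(A^*).$$

This is possible because $\rho^+_{k,m-1}(A^*)\in[2^{-K},1]$. In any scan $(k,r,\cdot,\cdot)$ of batch $m$, call a kept list that comes no later than $A^*$ a *rival*.

By Lemma 3.2, each rival $A$ satisfies

$$H_k(A)\le H^+_{k,m-1}(A)\le H_k^*+\epsilon,\qquad\rho_k(A)\le4\rho_k^*.$$

Optimality of $A^*$ and Lemma 3.6 give, respectively,

$$B_k(A)\ge B_k^*-\epsilon,\qquad\Lambda_m^+(A)-\Lambda^*\le2\epsilon+2B_k(A).\tag{4}$$

For $p$ in the window,

$$B_k(A)\le(\gamma_{k+1}-\gamma_p)\rho_k(A)+\rho_{p-1}(A)\le b/4+\rho_{p-1}(A).$$

If $B_k(A)\ge b/2$, this gives $\rho_{p-1}(A)\ge B_k(A)/2$. Hence, by (1),

$$B_k(A)\ge b/2\quad\Longrightarrow\quad s_m(a_p)^2\le\frac{2Q}{R\,B_k(A)}.\tag{5}$$

Suppose now that some $p$ in the window is not $\epsilon$-known after batch $m$. We will deduce (S1) and (S2), which is a contradiction.

*Step 4: (S1).* By (S2) for phase $i-1$, we have $B^*_{p-1}\le2\epsilon_{i-1}$. Also $B^*_{p-1}\le b$.

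Assume that every rival in scan $(k,r,0,p)$ has $B_k(A)\ge b/2$. Then (5) and Lemma 3.5 give $s_m(a_p^*)\le3\sqrt{\kappa Q/(Rb)}$. Using (2), we obtain

$$s_m(a_p^*)\le3\sqrt{\kappa Q/\Gamma}\le\frac1{4K},\qquad B^*_{p-1}s_m(a_p^*)\le3\sqrt{2\kappa Q\epsilon_{i-1}/R}\le\frac\epsilon{4K}.$$

This says that $p$ is $\epsilon$-known, contrary to its choice.

So some rival has $B_k(A)<b/2$. The first inequality in (4) then forces $B_k^*<2\epsilon$, so $b=2\epsilon$. The second inequality gives $e_m\le4\epsilon$, which proves (S1).

*Step 5: (S2).* Since $p$ is not $\epsilon$-known and $B^*_{p-1}<2\epsilon$, we have

$$s_m(a_p^*)>\frac1{8K}.\tag{6}$$

Let $B^*_{j-1}>2\epsilon$. Then $j\le k$. Take a rival $A$ in scan $(k,r,j,p)$, and put $u=\max\{B_k(A),\epsilon\}$. This list is still in the pool in batch $m'$, and (4) gives $G_{m'-1}(A)\le4u$. By (1) and (2),

$$s_{m'}(z_j(A))^2\le4Qu/R.$$

If $B_k(A)\ge\epsilon$, then (5) gives $s_m(a_p)^2\le2Q/(Ru)$, and $u$ cancels in the product of the two bounds. Otherwise $u=\epsilon$, and we use $s_m(a_p)\le2\beta$. Since $Q/R\le\epsilon$, both cases give

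$$s_{m'}(z_j(A))\,s_m(a_p)\le4\beta\sqrt{Q\epsilon/R}.$$

Lemma 3.5 now yields

$$s_{m'}(z_j(A^*))\,s_m(a_p^*)\le5\beta\sqrt{\kappa Q\epsilon/R}.$$

Together with (6), this gives (3), and hence (S2). □

**Lemma 3.8.** *Suppose phase $i-1$ succeeds. Then phase $i$ succeeds if $D_i=J$. It also succeeds if $2^i\le\ell$ and $D_i=\lceil64\ell/i\rceil+2$.*

*Proof.* Suppose that it fails, so Lemma 3.7 applies. The window of $k$ contains every position after $k$ with discount $\gamma_{k+1}$. Each batch therefore strictly lowers the discount just beyond the frontier. After $J$ batches we would have found $J+1$ distinct discounts. This proves the first claim.

For the second, put $D=\lceil64\ell/i\rceil$. Let $k_0,\dots,k_{D+1}<K$ be the frontiers after the batches of the phase. Position $k_0+1$ is not $\epsilon$-known after the first batch, so (S2) for phase $i-1$ gives $B^*_{k_0}\le2\epsilon_{i-1}$.

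For $0\le j\le D$, position $k_{j+1}+1$ lies beyond the window of $k_j$. That is,

$$(\gamma_{k_j+1}-\gamma_{k_{j+1}+1})\rho^*_{k_j}>b_{k_j}/16.\tag{7}$$

Let $q_j=\rho^*_{k_{j+1}}/\rho^*_{k_j}$. Taking $j=D$ in (7) gives

$$\prod_{j<D}q_j\ge\rho^*_{k_D}>\epsilon/8\ge1/T.\tag{8}$$

On the other hand, (7) implies

$$B^*_{k_j}-B^*_{k_{j+1}}\ge(\gamma_{k_j+1}-\gamma_{k_{j+1}+1})\rho^*_{k_{j+1}}\ge q_jb_{k_j}/16.$$

Consequently,

$$\sum_{j<D}q_j\le16\int_0^{2\epsilon_{i-1}}\frac{dv}{\max\{v,2\epsilon\}}=16(1+2^{-i}\ln R)\le32\cdot2^{-i}\ell.$$

The average of these $q_j$ is at most $i2^{-i-1}\le2^{-i/2}$. By the arithmetic–geometric mean inequality, their product is at most $2^{-iD/2}\le T^{-32}$. This contradicts (8). □

### 3.3. Lower Bound

**Theorem 3.9.** *Consider instances of Section 3.1 with at most $J$ distinct discounts and $d,K,L=O(\log^{10}T)$. The following hold even if the context distribution is known.*

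*(i) Fix $M$ and $J$, and let $S=\lceil M/J\rceil$. For all sufficiently large $T$, every $M$-batch algorithm has, on some such instance,*

$$\mathrm{Reg}(T)\ge\frac{2^{-9J}}{8S^2}\,T^{\alpha_S}.$$

*(ii) Let $T$ exceed an absolute constant, let $J$ be arbitrary, and let $M\le\Psi(J,T)/400$. Every $M$-batch algorithm has, on some such instance,*

$$\mathrm{Reg}(T)\ge2^{\sqrt\ell/4}\sqrt T.$$

The factor $2^{\sqrt\ell/4}$ eventually exceeds every fixed polynomial in $d,K,L,\log T$ on these instances. The two parts therefore match those of Theorem 3.3. Both follow from one construction.

**Lemma 3.10.** *Let $T$ exceed an absolute constant, and let $S,J\le\ell$. Take integers $g\ge1$ and $1\le t_1\le\dots\le t_{S+1}\le T$ with $t_2\ge\sqrt T$. For $1\le i\le S$, take integers $q_i\ge1$, $D_i\ge0$ and a real $\Delta_i$ such that*

$$\nu_i:=gq_i\ge8,\qquad q_iD_i\le J-1,\qquad\frac1T\le\Delta_i\le\min\Big\{2^{-\nu_iD_i-5},\ \frac1{128S\sqrt{t_i}}\Big\}.$$

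*Put $\phi_i=1-2^{1-\nu_i/4}$. If $M\le\sum_i(D_i+1)$, then every $M$-batch algorithm has, on some instance as in Theorem 3.9,*

$$\mathrm{Reg}(T)\ge\min_i\frac{t_{i+1}\Delta_i\phi_i^{D_i}}{4eS}.$$

*Proof of Theorem 3.9.* For (i), take $g=8$, $q_i=1$ and $D_i=J-1$. With $R=T^{\alpha_S}$, let

$$t_i=\lceil R^{2-2^{2-i}}\rceil,\qquad\Delta_i=\frac{2^{-8J}}{S\sqrt{t_i}}.$$

The hypotheses hold for large $T$. We have $\phi_i=1/2$ and $t_{i+1}/\sqrt{t_i}\ge R/\sqrt2$, which gives the bound.

For (ii), replace $J$ by $\lfloor\ell\rfloor$ if it is larger. This reduces $\Psi$ by at most a factor of 2, so we may assume $J\le\ell$ and $M\le\Psi(J,T)/200$. Set

$$S=\lfloor\tfrac14\log_2\ell\rfloor,\qquad u_i=4^{-i}\ell,\qquad t_i=\lceil T2^{-2u_i}\rceil,\qquad\Delta_i=\frac1{128S\sqrt{t_i}},$$

$$g=\lceil\ell/J\rceil,\qquad q_i=\lceil8i/g\rceil,\qquad D_i=\lfloor\ell/(4\nu_i)\rfloor.$$

Then $8i\le\nu_i\le9i+\ell/J$. The integer $q_iD_i$ is at most $J/4$, hence at most $J-1$. Also $\nu_iD_i\le\ell/4$ and $\Delta_i\le2^{-7}T^{-1/4}$.

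Moreover, $D_i+1\ge\frac1{40}\min\{J,\ell/i\}$. The terms of $\Psi$ are nonincreasing, and $S\ge\frac15\lceil\log_2\ell\rceil$ for large $T$. Thus $\sum_i(D_i+1)\ge\Psi/200\ge M$, and all the hypotheses hold.

The inequality $1-y\ge2^{-2y}$ on $[0,1/2]$, together with $D_i\le\ell/32$, gives $\phi_i^{D_i}\ge2^{-u_i/8}$. Finally, $t_{i+1}/\sqrt{t_i}\ge2^{u_i/2}\sqrt{T/2}$, and $u_i\ge\sqrt\ell$ for $i\le S$. The regret is therefore at least

$$\frac{2^{3\sqrt\ell/8}\sqrt{T/2}}{512eS^2},$$

which proves (ii) for large $T$. □

*Proof of Lemma 3.10.* Each context will hide a sequence of passwords. The first is revealed by a weak signal. The signal for each later password is visible only after the earlier ones have been entered correctly.

*Step 1: lists and discounts.* Let $n=\lceil\ell^4\rceil$. There is a code $\mathcal C\subseteq\{\pm1\}^n$ with $|\mathcal C|\ge e^{n/8}$ and pairwise Hamming distances at least $n/4$. This is the Gilbert–Varshamov construction: choose words greedily, noting that by Hoeffding's inequality each choice excludes at most an $e^{-n/8}$ fraction of the cube.

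Put $d=1+SJn$ and $h=\lceil3\ell\sqrt d\rceil$, so that $(1-d^{-1/2})^h\le T^{-4}$. A list has $J$ *pages*. Each page has $J$ *sections*, numbered $0,\dots,J-1$. Each section has $n$ *runs* of $h$ positions. Each position has two items of its own, with signs $+1$ and $-1$. Thus $K=J^2nh=O(\ell^{10})$ and $L=2K$.

A feasible list is specified by $(c_0,\dots,c_{J-1})\in\mathcal C^J$. On every page, it shows sign $c_j(a)$ throughout run $a$ of section $j$.

Let $\eta_1=1/2$, and let $\eta_p=2^{-g(J-p)-2}$ for $2\le p\le J$. Give page $p$ the discount $\sum_{p'\ge p}\eta_{p'}\le1$. The loss is then

$$\Lambda=\sum_p\eta_p\Pr(\text{no click on pages }1,\dots,p).$$

*Step 2: features.* There are $S$ equally likely contexts. Draw passwords $\sigma_{i,j}\in\mathcal C$, for $1\le i\le S$ and $0\le j<J$, independently and uniformly. Let $\theta_*=d^{-1/2}(1,(\sigma_{i,j})_{i,j})$, a unit vector.

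Given $w^=,w^{\ne}\in[0,d^{-1/2}]$, consider an item of sign $c$ in run $a$ of section $j$. In context $i$, give it the feature

$$\sqrt d\,\Big(\frac{w^=+w^{\ne}}2\,\mathbf e_0+\frac{w^=-w^{\ne}}2\,c\,\mathbf e_{i,j,a}\Big).$$

This vector has norm at most 1 and does not depend on the passwords. Its click probability is $w^=$ if $c=\sigma_{i,j}(a)$, and $w^{\ne}$ otherwise. Both are at most $1/2$.

We use two kinds of section.

- A *check* has $w^==0$ and $w^{\ne}=d^{-1/2}$.
- A *signal* with parameters $P^=,P^{\ne}\in[T^{-4},1]$ has $(1-w^=)^{nh}=P^=$ and $(1-w^{\ne})^{nh}=P^{\ne}$. If a fraction $\delta$ of its codeword is wrong, a user passes it without clicking with probability $(P^=)^{1-\delta}(P^{\ne})^\delta$.

Fix a context and drop its index $i$. Section 0 of page 1 is *signal 0*, with parameters $(e^{-1},e^{-1+16\Delta})$. Set $p_0=1$ and $p_j=J+1-q(D+1-j)$ for $1\le j\le D+1$. Define

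$$\mu_j=\sum_{p_j\le p<p_{j+1}}\eta_p.$$

Then $\mu_0\ge1/2$. For $1\le j\le D$, we have $\mu_j=2^{-\nu(D-j)}\mu_D$ and $\mu_D\ge1/4$.

For $1\le j\le D$, make section $j-1$ of page $p_j$ a check. Make section $j$ of that page *signal $j$*, with parameters $(\psi_j,2^\nu\psi_j)$, where

$$\psi_1=\Delta(1-\phi)/\mu_1,\qquad\psi_j=\phi2^{-\nu}\quad(j\ge2).$$

The assumptions on $\Delta$ and $\nu$ give $T^{-2}\le\psi_j\le2^{-\nu}$, so these parameters are admissible. All other features in this context are zero.

*Step 3: every wrong password is costly.* Consider a list with $c_j=\sigma_j$ for all $j\le D$. Group its loss according to the weights $\mu_j$. Term 0 is $\mu_0/e$, and term $j\ge1$ is

$$\mu_j\psi_1\cdots\psi_j/e=\Delta(1-\phi)\phi^{j-1}/e.$$

For $j\ge1$, the terms from $j$ onward sum to at most $\Delta\phi^{j-1}/e$.

If $c_0$ is wrong, term 0 increases by at least $\mu_0(e^{4\Delta}-1)/e\ge2\Delta/e$. If the first wrong codeword is $c_j$ with $1\le j\le D$, the earlier terms are unchanged. Term $j$ is multiplied by at least $2^{\nu/4}=2/(1-\phi)$, so it is at least $2\Delta\phi^{j-1}/e$. In both cases,

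$$(c_0,\dots,c_D)\ne(\sigma_0,\dots,\sigma_D)\quad\Longrightarrow\quad\Lambda-\Lambda^*\ge\Delta\phi^D/e.\tag{9}$$

*Step 4: checks reveal little.* Modify the feedback so that a user who reaches the last position of a mismatched check run always clicks there. The original and modified processes can be coupled to agree except with probability $T\cdot T^{-4}$. Through Step 5 we use the modified process. In it, the outcome of a check depends on the password only through the index of the first mismatch.

For each $j\le D$, define a reference process in which signal $j$ of our context uses $w^=$ for all items, whatever their signs. We claim that in this process the algorithm ever chooses $c_j=\sigma_j$ with probability at most $T^{-2}$.

To see this, fix all other passwords, the contexts, the algorithm's randomness, and the uniform variables that generate the clicks. After each batch, record the greatest length of a common prefix between $\sigma_j$ and a codeword $c_j$ chosen in that batch. Also record the first round that attains it. This record determines the first mismatch of every such codeword, and hence all feedback in the batch.

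The whole interaction is therefore determined by one of at most $((n+1)T)^M$ sequences of records. Each sequence yields at most $T$ guesses. Since $M\le SJ\le\ell^2$, the probability of a correct guess is at most

$$T((n+1)T)^Me^{-n/8}\le T^{-2}$$

for large $T$. This proves the claim.

*Step 5: each password takes another batch.* Let $m(t)$ be the batch containing round $t$. Let $F_j$ be the first batch in which a list with $c_0,\dots,c_j$ all correct is played in our context, and put $F_j=\infty$ if there is none.

For $j\ge1$, signal $j$ is never reached before batch $F_{j-1}$. The process and its $j$th reference process can therefore be coupled to choose the same lists through that batch. By Step 4, $F_j\ge F_{j-1}+1$ except with probability $T^{-2}$.

For $j=0$, the event $\{F_0\le m(t_i)\}$ is determined by the passwords, the contexts, the algorithm's randomness, and the clicks before round $t_i$. In signal 0,

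$$0\le w^=-w^{\ne}\le\frac{16\Delta}{nh},\qquad\frac1{4nh}\le w^{\ne}\le\frac12.$$

Each round thus contributes at most

$$nh\,\frac{(w^=-w^{\ne})^2}{w^{\ne}(1-w^{\ne})}\le2^{11}\Delta^2$$

to the Kullback–Leibler divergence of the reference process from the modified one. By Pinsker's inequality and Step 4,

$$\Pr(F_0\le m(t_i))\le T^{-2}+32\Delta\sqrt{t_i}\le T^{-2}+\frac1{4S}.$$

Outside these exceptional events, $F_D>m(t_i)+D$.

*Step 6: conclusion.* By a Chernoff bound, context $i$ occurs at least $t_{i+1}/(2S)$ times in the first $t_{i+1}$ rounds, except with probability $e^{-\sqrt T/(8S)}$. Summed over all contexts, the exceptional probabilities in Steps 4–6 total $1/4+o(1)\le1/2$.

Suppose none of these events occurs. Some $i$ satisfies $m(t_{i+1})\le m(t_i)+D_i$, since otherwise

$$m(t_{S+1})\ge1+\sum_i(D_i+1)>M.$$

For this $i$, inequality (9) applies to every occurrence of context $i$ up to round $t_{i+1}$. These rounds cost at least $t_{i+1}\Delta_i\phi_i^{D_i}/(2eS)$. Taking expectations proves the bound on average over the passwords, and hence for some fixed $\theta_*$. □
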